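# Learning the hidden structure of two-layer noisy-OR Bayesian networks with arbitrary graphs and random or tied weights

Claude

*Autonomous unpublished manuscript*

We study structure learning for two-layer noisy-OR networks on at most $M$ nodes when the top layer is hidden and the graph is arbitrary. Suppose that the priors lie between an inverse polynomial and $1/3$, that no observed node is saturated, and that the edge failure probabilities are independent, bounded away from 0 and 1, and have densities bounded by a constant. We give a polynomial-time algorithm that finds every hidden node with at least $C\log M$ children, together with its exact child set and its parameters. The order $\log M$ is optimal: a node with $c\log M$ children can be undetectable even from infinite data. Without randomness in the weights, $M^{\Omega(\log M)}$ samples can be necessary. For unsaturated leaky networks with known, tied parameters and $S$ parents per observed node, we characterize identifiability and determine the sample complexity up to a factor polynomial in $S$. Under the parameterization of Ghoshal and Honorio, with $M_1$ observed nodes, it is $S^{(2+o(1))\log_2 S}\log M_1$ for almost every value of their parameter.

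## 1 Introduction

**Motivation:** Ghoshal and Honorio [1] asked how many samples are needed to recover the structure of a layered Bayesian network. Their leading example is QMR-DT [2], in which a layer of diseases drives a layer of symptoms through noisy-OR gates. Their bounds concern data in which every variable is recorded. When only symptoms are recorded, the learner must also discover which causes exist.

The efficient algorithms known for this problem restrict the graph. They need constant in-degree, groups of symptoms that share only one cause, or random-like wiring [3, 5, 6]. These are assumptions about the very object that one wants to learn. We ask what can be recovered when the graph is arbitrary.

**Comparison with the fully observed case:** When the causes are observed, each parent set can be learned separately. When they are hidden, their child sets may overlap heavily, be nested, or coincide, and the causes may far outnumber the symptoms. Moments of bounded order then need not determine the graph. We use moments of order $\log M$. There are quasi-polynomially many of these, so an efficient algorithm must also decide which ones to examine.

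**Contribution:**

- (I) Under the parameter assumptions (A1)–(A3) of Section 3, which include random edge weights, we recover all hidden nodes with at least $C\log M$ children in polynomial time, for every graph (Theorem 1). The number of hidden nodes, their priors and the weights are unknown. Smaller hidden nodes may be present and do not affect the guarantee.
- (II) We show that neither the logarithmic number of children nor the randomness of the weights can be dropped (Theorem 2).
- (III) For known, tied parameters we give an exact identifiability criterion and nearly matching sample bounds for recovering the whole graph (Theorem 3). For rare causes and a fixed failure probability, the cost is polynomial in the in-degree and the inverse prior. For the parameterization of [1], it is at least quasi-polynomial in the in-degree.

Result (I) also holds for linear Gaussian children of binary causes with positive weights.

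**Outline:** Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm and its limits. Section 5 treats tied noisy-OR networks and Gaussian children, and Section 6 lists open problems. Full proofs are in the Appendix.

## 2 Related Work

Kearns and Mansour [3] recover hidden noisy-OR structure under a common prior and restricted weights, in time that is polynomial for constant in-degree. Halpern and Sontag [4] learn the parameters of suitable known graphs. Jernite, Halpern and Sontag [5] also learn the graph, provided that the hidden nodes can be removed one at a time using quartets of children coupled by a single remaining cause. Arora, Ge, Ma and Risteski [6] treat random sparse weight matrices, and matrices with similar spectral properties. Their guarantee has an error term that depends on the prior and does not vanish with more samples. Theorem 1 removes the conditions on the graph. In exchange, it asks more of the weights than [5] or [6].

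Guarantees for other hidden-layer models use random graphs [7], pure children or related structural conditions [8], or expansion [9]. Smoothed tensor decomposition [10] perturbs every entry of the weight matrix, which makes the graph complete. Here the zero pattern is adversarial and is not perturbed.

Several ingredients come from earlier work.

- The product formula for negative findings appears in Heckerman [11]. Expanding its logarithm is the starting point of [6], where the series is truncated. We keep the whole series, which is analogous to the signed Lévy measure of a quasi-infinitely divisible law [12].
- Subtracting learned nodes is from [4, 5], and our pruned prefix search resembles [13].
- Lemma 4 uses the two-constants argument of potential theory [14].
- The combinatorics of Theorem 3 is that of null designs [15] and partial identification [16]. Moments of logarithmic order also appear for mixtures of subcubes [17].

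## 3 Problem Formulation

There are $M_1$ observed nodes $Y_i$ and $M_2$ hidden nodes $X_j$, and $M$ is a known upper bound on $M_1+M_2$. Hidden node $j$ has a nonempty child set $C_j\subseteq[M_1]$. Observed node $i$ has parent set $\pi_i=\{j:i\in C_j\}$. The $X_j\sim\mathrm{Bernoulli}(p_j)$ are independent. Given $\mathbf X$, the $Y_i$ are independent and

$$\Pr\{Y_i=0\mid\mathbf X\}=\theta_{i0}\prod_{j\in\pi_i}\theta_{ij}^{X_j}.\tag{1}$$

Here $\theta_{ij}$ is a failure probability and $1-\theta_{i0}$ is a leak probability. The *structure* is the multiset $\{C_j\}$. The learner receives $N$ i.i.d. copies of $\mathbf Y$.

Fix known constants $\sigma\in(0,1/4]$ and $A\ge1$. In Section 4 we assume the following, unless stated otherwise.

- **(A1) Priors.** $M^{-A}\le p_j\le1/3$ for every $j$.
- **(A2) No saturation.** $\theta_{i0}\prod_{j\in\pi_i}(1-p_j)\ge\sigma$ for every $i$.
- **(A3) Random weights.** The $\theta_{ij}$ on edges are independent, lie in $[\sigma,1-\sigma]$, and have densities at most $1/\sigma$.

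The graph, priors, leaks and densities are otherwise arbitrary and unknown. They are fixed first, and then the weights are drawn once. For example, an adversary may choose the weights, after which each receives a small uniform perturbation of constant size. Assumption (A2) bounds the expected number of active parents of each observed node. It does not impose a constant bound on the in-degree or on the total number of active causes.

Put $\theta_{ij}=1$ for $i\notin C_j$, write $\theta_j^U=\prod_{i\in U}\theta_{ij}$, and let $o_j=p_j/(1-p_j)$. Then

$$F(U):=\log\Pr\{\mathbf Y_U=0\}=\sum_{i\in U}\log\theta_{i0}+\sum_j\log\frac{1+o_j\theta_j^U}{1+o_j}.\tag{2}$$

For nonempty $T$, define $g_{j,T}(z)=\sum_{U\subseteq T}(-1)^{|U|}\log(1+z\theta_j^U)$. This function vanishes unless $T\subseteq C_j$. For $|T|\ge2$, the constant and additive terms of (2) cancel in the alternating sum, so

$$\mu(T):=\sum_{U\subseteq T}(-1)^{|U|}F(U)=\sum_{j:\,T\subseteq C_j}g_{j,T}(o_j).\tag{3}$$

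Constants may depend on $\sigma$ and $A$, and $M$ is taken sufficiently large. Logarithms are natural unless a base is shown. Running time counts arithmetic operations and evaluations of logarithms.

## 4 Main Results

The distribution of $\mathbf Y$ is a mixture of $2^{M_2}$ product measures. Taking logarithms replaces it by a signed mixture in which each component involves only one hidden node.

For $r\ge1$, let $Q_{jr}$ be the product measure on $\{0,1\}^{M_1}$ with $Q_{jr}(y_i=0)=\theta_{ij}^r$, and let $c_{jr}=(-1)^{r+1}o_j^r/r$. We call $(j,r)$ a *component*.

**Lemma 1 (Signed mixture).** *Let $\nu$ be the signed measure with $\nu(y_U=0)=F(U)$ for all $U$. Then*

$$\nu=\nu_0+\sum_j\sum_{r\ge1}c_{jr}Q_{jr},$$

*where $\nu_0$ is supported on patterns with at most one 1. For any constant $C$, polynomially many samples ensure the following with probability at least $1-M^{-2}$. For all $|U|\le C\log M$ simultaneously, $F(U)$, $\mu(U)$ and every entry of the marginal of $\nu$ on $U$ can be estimated to within $M^{-C}$, each in polynomial time.*

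Fix $\eta\in(0,1/2)$ whose binary entropy is at most $\sigma/2$, and an integer $R$ with $(1-\sigma)^R\le\eta/2$. Let $T$ be a set of $t$ observed nodes.

- A component $(j,r)$ is *spread on $T$* if $r\le R$ and $|C_j\cap T|\ge\eta t$.
- The set $T$ is *$\delta$-separating* if, for every spread component $(j,r)$ and every other component $(j',r')$, at least $\eta t/2$ indices $i\in T$ satisfy $|\theta_{ij}^r-\theta_{ij'}^{r'}|\ge\delta$.

**Lemma 2 (Separation).** *For every $a>0$ there is $\delta=\delta(\sigma,a)\in(0,1)$ such that any fixed nonempty $T$ is $\delta$-separating with probability at least $1-M^2e^{-a|T|}$.*

A separating set reveals all of its common parents, including their children outside the set.

**Lemma 3 (Decoding).** *For each $\delta\in(0,1)$ there are $\gamma=\gamma(\sigma,\delta)\in(0,1)$ and a procedure $\mathrm{Decode}(T,\delta)$ with the following property. Suppose that $T$ is $\delta$-separating, $|T|=\mathcal O(\log M)$, $\varepsilon:=e^{-\gamma|T|}\le M^{-A-3}$, and the estimates of Lemma 1 hold for a large enough $C$. Then the procedure runs in polynomial time and returns exactly one record for each $j$ with $T\subseteq C_j$, and nothing else. The record contains $C_j$ and estimates of $o_j$ and all $\theta_{ij}$ with error at most $9\varepsilon$.*

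It remains to find sets that have a common parent. The terms of (3) can have either sign, so $\mu(T)$ may be tiny even when such a parent exists. Looking one node ahead avoids this problem.

**Lemma 4 (Common-parent test).** *There is $B=B(\sigma)$ such that the following holds for $d\ge A\log M$. Fix a set $J$ of hidden nodes, a node $j\in J$, and a nonempty $T\subsetneq C_j$ with $|T|\le d$. Let $\mu_J$ denote the last sum in (3) restricted to $J$. Then*

$$\Pr\Big\{\max_{i\notin T}|\mu_J(T\cup\{i\})|\le e^{-Bd}\Big\}\le2^{-(|C_j|-|T|)}.$$

The algorithm uses two lengths $d<D$ of order $\log M$, two constants $\delta_0,\delta_1$, and $\tau=e^{-Bd}$. They depend only on $M,\sigma,A$ and are specified in the Appendix.

**Algorithm 1.** Start with an empty list $\mathcal L$ of records. Identify sets of observed nodes with increasing sequences. Traverse the tree of sequences of length at most $d$ depth first, in lexicographic order. At each nonempty $T$, do the following.

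1. For every $i\notin T$, estimate $\mu(T\cup\{i\})$ and subtract the terms of (3) computed from the records in $\mathcal L$. If no residual exceeds $\tau/2$ in absolute value, prune $T$ and its subtree.
2. If $T$ is not pruned and $|T|=d$, run $\mathrm{Decode}(T,\delta_1)$.
3. For each distinct child set $C$ returned in step 2 that has $|C|\ge D$ and does not yet occur in $\mathcal L$, let $T'$ be its $D$ smallest elements. Run $\mathrm{Decode}(T',\delta_0)$ and add to $\mathcal L$ the records whose child set equals $C$.

Output $\mathcal L$.

**Theorem 1 (Sufficient conditions for learning arbitrary graphs).** *Assume (A1)–(A3). For every graph, Algorithm 1 has the following guarantee with probability at least $1-1/M$ over the weights and samples. Using $\mathrm{poly}(M)$ samples and time, it outputs exactly one record for each hidden node with at least $D=\mathcal O(\log M)$ children, and nothing else. Each record gives $C_j$ exactly, and gives $p_j$ and all $\theta_{ij}$ to within $M^{-A-3}$.*

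*If every hidden node has at least $D$ children, this recovers the whole structure and yields a network within total variation distance $1/M$ of the true one.*

*Proof Sketch.* Call the first $d$ children of a node with at least $D$ children its *key*. Such a node is learned exactly when the search reaches its key. The list $\mathcal L$ at any point of the search is therefore determined by the graph, which lets us apply Lemma 4 to an adaptive algorithm. Decoding a second time, on $D$ children, makes the estimates accurate enough to subtract. Nodes with fewer than $D$ children are never subtracted, but each keeps at most $2^D$ sets from being pruned. $\square$

The degree of the polynomial depends on $\sigma$ and $A$. It is large, and we have not tried to optimize it. The next theorem shows that the threshold $D$ has the right order and that (A3) cannot simply be removed.

**Theorem 2 (Necessary conditions).**

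*(A) There is an absolute constant $c>0$ such that the following holds for $1\le k\le c\log M$. Consider any procedure that decides whether some hidden node has exactly $k$ children. On some instance satisfying (A1)–(A3), it errs with probability at least $1/2-o(1)$, even if it is given the exact distribution of $\mathbf Y$.*

*(B) For every $1\le M_1\le M/2$ there are two networks with different numbers of hidden nodes that take $M^{\Omega(\log M)}$ samples to distinguish. Both satisfy (A1) and (A2), have complete bipartite graphs, and have all $\theta_{ij}=1/2$.*

*Proof Sketch.* In (A), an extra cause is absorbed by slightly changing the priors of the other causes. In (B), the odds of the two networks have equal power sums up to logarithmic order. $\square$

Table 1 collects these results and those of the next section.

| Parameters | Target | Samples |
|---|---|---|
| Unknown, (A1)–(A3) | Nodes with at least $C\log M$ children | $\mathrm{poly}(M)$ |
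| Unknown, (A1)–(A3) | Nodes with at most $c\log M$ children | Impossible in general |
| Unknown, (A1)–(A2) only | Number of hidden nodes, even for complete graphs | At least $M^{\Omega(\log M)}$ |
| Known and tied, rare causes, fixed $\theta$ | Whole structure | $\mathrm{poly}(S)\,p^{-2}\log M_1$ |
| As in [1], almost every parameter value | Whole structure | $S^{(2+o(1))\log_2S}\log M_1$ |

Table 1: Learning two-layer noisy-OR networks with a hidden top layer. The last two rows assume the setting of Theorem 3.

## 5 Implications for Commonly Used Bayesian Networks

### 5.1 Noisy-OR Bayesian Networks with Tied Parameters

We now drop (A1)–(A3) and, as in [1], take the parameters to be known. All hidden nodes have prior $p\in(0,1)$, all edges have failure probability $\theta\in(0,1)$, and all $\theta_{i0}$ equal $\theta_0$. Each observed node has exactly $S\ge2$ parents, some of which may be private to it. The graph is otherwise arbitrary.

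Let $N^*$ be the least sample size for which some estimator recovers every such structure with probability at least $2/3$. Define

$$k_S=\lfloor\log_2S\rfloor+2,\qquad \Delta_k=\Big|\sum_{s=0}^k(-1)^s\binom ks\log(1-p+p\theta^s)\Big|,\qquad \Delta=\min_{2\le k\le k_S}\Delta_k.$$

**Theorem 3 (Sample complexity for tied parameters).** *Suppose that $\Pr\{Y_i=0\}\ge\sigma$, $\theta_0\le1-\sigma$ and $M_1\ge4k_S^2$. Distinct structures always give distinct distributions of $\mathbf Y$ if and only if $\Delta>0$. In that case, for a constant $C=C(\sigma)$,*

$$S^{-C}\,\frac{\log M_1}{\Delta^2}\ \le\ N^*\ \le\ S^{C}\,\frac{\log M_1}{\Delta^2}.$$

*An algorithm attains the upper bound in time $\mathrm{poly}(S)\,M_1^2N$.*

**Corollary 1 (Two regimes).** *Assume the setting of Theorem 3.*

*(A) If $p/(1-p)\le1/(4S)$, then $N^*$ equals $p^{-2}(1-\theta)^{-2k_S}\log M_1$ up to a factor polynomial in $S$.*

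*(B) Take the parameterization of [1], namely $p=\theta_0=\vartheta$ and $\theta=\vartheta^{1/S}$ for a fixed $\vartheta\in(0,1/2]$. As $S\to\infty$,*

$$N^*\ge S^{(2+o(1))\log_2S}\log M_1,$$

*with equality for Lebesgue-almost every $\vartheta$.*

**Remarks:** For fixed $\theta$ and $p\ge1/\mathrm{poly}(S)$, part (A) gives time polynomial in both $S$ and $M_1$. The constant in-degree of [3] is therefore unnecessary in this regime. Part (B) should be compared with the lower bound of order $S\log M$ proved in [1] for observed causes. Hiding the causes preserves the logarithmic dependence on the number of nodes, but rules out polynomial dependence on $S$ for every procedure.

### 5.2 Gaussian Bayesian Networks with Binary Causes

Let $Y_i=\sum_{j\in\pi_i}w_{ij}X_j+\xi_i$, with hidden $X_j$ as in Section 3. The $\xi_i$ are independent Gaussians whose unknown means and standard deviations are at most $1/\sigma$ in absolute value.

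**Corollary 2 (Gaussian children).** *Suppose that (A1) holds, that $\prod_{j\in\pi_i}(1-p_j)\ge\sigma$ for every $i$, and that $\theta_{ij}:=e^{-w_{ij}}$ satisfies (A3). Then, for every graph, the hidden nodes with at least $D$ children can be recovered with the guarantee of Theorem 1.*

**Remarks:** The weight matrix may have any support and polynomially more columns than rows. The causes must not be replaced by Gaussian ones, since the covariance matrix would then determine the centered distribution.

## 6 Conclusion

With random edge weights, suitable priors and no saturation, logarithmically many children suffice to discover a hidden cause in polynomial time, whatever the rest of the graph looks like. A smaller multiple of $\log M$ does not suffice in general. With known, tied parameters, moments of order up to $\lfloor\log_2S\rfloor+2$ govern both identifiability and sample complexity.

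Theorem 1 needs perturbations of constant size, and we do not know what holds for inverse-polynomial perturbations. We also do not treat logistic gates or several hidden layers, where the factorization (2) fails.

## Appendix

### Proofs for Main Results

**Proof of Theorem 1 (Sufficient conditions for learning arbitrary graphs).**

*Constants.* Choose them in the following order.

1. Let $\delta_0=\delta(\sigma,1)$ and $\gamma_0=\gamma(\sigma,\delta_0)$.
2. Let $K\ge2$ be an integer with $\gamma_0K\ge B+2$.
3. Let $\delta_1=\delta(\sigma,2+\log K)$ and $\gamma_1=\gamma(\sigma,\delta_1)$.
4. Let $d=\lceil(A+5)\log M/\min(\gamma_0,\gamma_1)\rceil$ and $D=Kd$.

Call a hidden node *large* if $|C_j|\ge D$, and *small* otherwise. The key of a large node consists of its $d$ smallest children. Order sequences by the depth-first traversal of the unpruned tree. Let $J(T)$ contain all small nodes, and all large nodes whose keys do not strictly precede $T$. These objects depend only on the graph.

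*Good events.* Consider the following four events.

- (E1) Every key, and every $d$-subset of the child set of a small node, is $\delta_1$-separating.
- (E2) The $D$ smallest children of every large node form a $\delta_0$-separating set.
- (E3) Every nonempty prefix $T$ of a key satisfies $\max_{i\notin T}|\mu_{J(T)}(T\cup\{i\})|>\tau$.
- (E4) The estimates of Lemma 1 hold for sets of size at most $D+1$. Their error is at most $\min(\tau/4,M^{-A-3})$ and is small enough for both uses of Lemma 3.

There are at most $M\binom Dd\le M(eK)^d$ sets in (E1). By Lemma 2, (E1) fails with probability at most $M^3e^{-d}$, and (E2) fails with probability at most $M^3e^{-D}$. If $T$ is a prefix of the key of $j$, then $j\in J(T)$. So by Lemma 4, (E3) fails with probability at most $Md\,2^{-d}$. Since $d\ge6\log M$, all four events hold with probability at least $1-1/M$. Assume that they do.

*Invariant.* We claim that whenever the search arrives at $T$, the list $\mathcal L$ holds exactly the nodes outside $J(T)$, with parameter errors at most $9e^{-\gamma_0D}$. We argue by induction along the traversal. The claim holds initially.

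Clip all parameter estimates to $[0,1]$. On that range, $\log(1+o\theta^U)$ is 1-Lipschitz in each parameter. Using $M\le e^d$, the subtraction in step 1 has error at most

$$M\,2^{d+1}(d+2)\cdot9e^{-\gamma_0Kd}\le\tau/4.$$

Each residual is therefore within $\tau/2$ of $\mu_{J(T)}(T\cup\{i\})$. By (E3), no prefix of a key is pruned. In particular, pruning never skips a key.

Conversely, suppose that $T$ is not pruned. Then some $\mu_{J(T)}(T\cup\{i\})$ is nonzero, so $T\subseteq C_j$ for some $j\in J(T)$. Suppose that $j$ is large. Its first $|T|$ children are lexicographically at most $T$. If they were strictly smaller, its key would precede $T$, contradicting $j\in J(T)$. Thus

$$\text{every unpruned set is a prefix of a key or a subset of a small child set.}\tag{4}$$

If an unpruned $T$ has size $d$, then (4) and (E1) allow us to apply Lemma 3. Step 2 returns precisely the nodes whose child sets contain $T$. By the preceding paragraph, the large ones not yet listed are exactly those with key $T$. Nodes with equal child sets have equal keys, so they are handled together. By (E2) and Lemma 3, step 3 adds exactly these nodes, with the claimed accuracy. This completes the induction.

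*Conclusion.* At the end, $\mathcal L$ holds exactly the large nodes. Their errors are at most $9e^{-\gamma_0D}\le M^{-A-3}$, and $p=o/(1+o)$ is 1-Lipschitz in $o$. By (4), at most $M2^D$ nonempty sets are unpruned, and each has at most $M$ one-step extensions. The running time is therefore polynomial.

If all nodes are large, solve (2) with $U=\{i\}$ for $\theta_{i0}$ and clip to $[0,1]$. The error is $\mathcal O(M^{-A-2})$. Couple each cause, edge failure and leak in the true network with its counterpart in the estimated network. This bounds the total variation distance by the sum of all parameter errors, which is $\mathcal O(M^{-A-1})\le1/M$. $\square$

**Proof of Lemma 1 (Signed mixture).** Since $o_j\le1/2$,

$$\log(1+o_j\theta_j^U)=\sum_{r\ge1}c_{jr}Q_{jr}(y_U=0),\qquad \sum_r|c_{jr}|\le1,\qquad \sum_r\sqrt{|c_{jr}|}\le3.\tag{5}$$

Let $\nu_0$ put mass $-\log\theta_{i0}$ on the $i$-th unit vector and mass $\sum_i\log\theta_{i0}-\sum_j\log(1+o_j)$ on the zero vector. By (2), the stated mixture gives mass $F(U)$ to $\{y_U=0\}$. These masses determine a signed measure by inclusion–exclusion.

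By (A2), $\Pr\{\mathbf Y_U=0\}\ge\sigma^{|U|}$, which is inverse polynomial for $|U|\le C\log M$. There are $e^{\mathcal O(\log^2M)}$ such sets. Hoeffding's inequality and a union bound give all these probabilities, and hence their logarithms, to any prescribed inverse-polynomial accuracy from polynomially many samples. Each $\mu(U)$ and each marginal entry is a signed sum of at most $2^{|U|}$ values of $F$. $\square$

**Proof of Lemma 2 (Separation).** Take $\delta\le\sigma^{R+1}$ and an integer $R'$ with $(1-\sigma)^{R'}\le\sigma^R/2$. Let $(j,r)$ be spread and let $i\in C_j\cap T$. Then $\theta_{ij}^r\in[\sigma^R,1-\sigma]$. There are three cases for the other component $(j',r')$.

- If $j'=j$, then $|\theta_{ij}^r-\theta_{ij}^{r'}|\ge\theta_{ij}^{\min(r,r')}(1-\theta_{ij})\ge\delta$.
- If $j'\ne j$ and $r'>R'$, then $\theta_{ij'}^{r'}$ is either 1 or at most $\sigma^R/2$. The difference is again at least $\delta$.
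- If $j'\ne j$ and $r'\le R'$, condition on the weights of $j'$. The variables $\theta_{ij}^r$ are independent, with densities at most $\sigma^{-R}$. The probability that at least half of the indices in $C_j\cap T$ have difference below $\delta$ is at most $2^t(2\delta\sigma^{-R})^{\eta t/2}$.

The last case covers at most $M^2RR'$ pairs. Choose $\delta$ so that $2RR'(2\delta\sigma^{-R})^{\eta/2}\le e^{-a}$ and take a union bound. $\square$

**Proof of Lemma 3 (Decoding).** Let $t=|T|$ and $\gamma=\min\{\delta^2\eta/10,\ \sigma/4,\ \eta^2/4\}$. For $y\in\{0,1\}^T$ and $T'\subseteq T$, write $\nu(y_{T'})$ for the mass of the patterns agreeing with $y$ on $T'$. Define a weight and a readout by

$$\omega(y)=\min\{|\nu(y_T)|,\ (1-\sigma)^t\},\qquad \lambda_i(y)=\frac{\nu(y_{T\setminus\{i\}},\ \text{coordinate }i\text{ equals }0)}{\nu(y_{T\setminus\{i\}})}\quad(i\in[M_1]).$$

Readouts are clipped to $[0,1]$, and are set to 1 if the denominator vanishes. We first show that almost all weight lies on patterns dominated by a single component.

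*Step 1: components that are not spread.* Let $\mathcal B\subseteq\{0,1\}^T$ be the union of the Hamming balls of radius $\eta t$ around zero and around the indicators of the sets $C_j\cap T$. Then $|\mathcal B|\le Me^{\sigma t/2}$, so

$$|\mathcal B|(1-\sigma)^t\le M\varepsilon^2.\tag{6}$$

If $|C_j\cap T|<\eta t$, the marginal of $Q_{jr}$ on $T$ is supported in $\mathcal B$. If $r>R$, the expected number of zeros in $C_j\cap T$ is at most $\eta t/2$. Hoeffding's inequality then bounds the mass outside $\mathcal B$ by $e^{-\eta^2t/2}\le\varepsilon^2$.

Every $y\notin\mathcal B$ has at least three ones. Hence $\nu_0$ contributes nothing to $\omega(y)$ or $\lambda(y)$.

*Step 2: pure patterns.* Call $y\notin\mathcal B$ *pure* for a spread component $\alpha$ if

$$\sum_{\beta\ne\alpha}|c_\beta|Q_\beta(y_{T'})<\varepsilon|c_\alpha|Q_\alpha(y_{T'})\tag{7}$$

for all $T'\subseteq T$ with $|T'|\ge t-1$. A pattern is pure for at most one component.

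Two Bernoulli laws whose parameters differ by at least $\delta$ have Hellinger affinity at most $\sqrt{1-\delta^2}$. Since $T$ is separating, the affinity of $Q_\alpha$ and $Q_\beta$ on $T'$ is at most $2e^{-\delta^2\eta t/4}$. By (5), the $|c_\alpha|Q_\alpha$-mass of the patterns violating (7) for a given $T'$ is at most

$$\varepsilon^{-1/2}\sum_{\beta\ne\alpha}\sum_{y_{T'}}\sqrt{|c_\alpha c_\beta|\,Q_\alpha(y_{T'})Q_\beta(y_{T'})}\le6M\varepsilon^{-1/2}e^{-\delta^2\eta t/4}\le6M\varepsilon^2.\tag{8}$$

There are at most $RM$ spread components and $t+1$ choices of $T'$. Together with Step 1, this bounds the total weight of patterns that are not pure by

$$2M\varepsilon^2+6RM^2(t+1)\varepsilon^2\le\varepsilon.\tag{9}$$

If $y$ is pure for $(j,r)$, then (7) and the product form of the components give

$$|\lambda_i(y)-\theta_{ij}^r|\le\frac{\varepsilon}{1-\varepsilon}\le2\varepsilon\quad\text{for all }i\in[M_1].\tag{10}$$

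Now suppose that $T\subseteq C_j$. Then $(j,1)$ is spread, and $Q_{j1}(y_T)\le(1-\sigma)^t$ for all $y$. On its pure patterns, $|\nu(y_T)|$ is within a factor $1\pm\varepsilon$ of $o_jQ_{j1}(y_T)$. Since $o_j\le1/2$, the cap in $\omega$ is inactive there. By (6) and (8),

$$\Big|\sum_{y\text{ pure for }(j,1)}\omega(y)-o_j\Big|\le2\varepsilon.\tag{11}$$

*Step 3: sampling error.* For a pure pattern, every denominator in $\lambda(y)$ has absolute value at least $M^{-AR}\sigma^{Rt}/(2R)$, which is inverse polynomial. With $C$ large enough in Lemma 1, the estimates therefore satisfy $\sum_y|\hat\omega(y)-\omega(y)|\le\varepsilon$, and (10) holds for $\hat\lambda$ with $3\varepsilon$ in place of $2\varepsilon$.

*Step 4: the procedure.* All distances below are in $\ell_\infty$.

(a) Call $\hat\lambda(y)$ *heavy* if the patterns with readouts within $6\varepsilon$ of it have total estimated weight at least $M^{-A}/2$. Select a maximal set of heavy readouts that are pairwise more than $\delta/2$ apart.

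By (9), a heavy readout is within $6\varepsilon$ of a pure one. It is thus within $9\varepsilon$ of $(\theta_{ij}^r)_i$ for some spread $(j,r)$. These vectors are at least $\delta$ apart, so at most one readout is selected per component. By (11), one is selected for every $(j,1)$ with $T\subseteq C_j$.

(b) Assign to each selected $\hat\lambda$ the set $\{i:\hat\lambda_i\le1-\sigma/2\}$, which equals the corresponding $C_j$. Keep $\hat\lambda$ only if this set contains $T$.

(c) Discard every kept vector that is within $\delta/2$ of the coordinatewise $s$-th power of a vector kept in (b), for some $2\le s\le R$.

This discards each $(j,r)$ with $r\ge2$, because $(j,1)$ was kept in (b). It does not discard $(j,1)$. Indeed, such a power is within $9R\varepsilon$ of the vector of a component $(j',sr')\ne(j,1)$, and that vector is at distance at least $\delta$ from $(\theta_{ij})_i$.

(d) For each remaining $\hat\lambda$, estimate $o_j$ by the total estimated weight of the patterns with readouts within $\delta/2$ of $\hat\lambda$. These include all patterns pure for $(j,1)$ and none pure for another component. By (9), (11) and Step 3, the error is at most $4\varepsilon$.

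Return the remaining vectors with their sets and odds. There are $2^t=\mathrm{poly}(M)$ patterns, so the procedure takes polynomial time. $\square$

**Proof of Lemma 4 (Common-parent test).** Condition on all weights except $\theta_{ij}$ for $i\in C_j\setminus T$. For each such $i$,

$$g_{j,T\cup\{i\}}(o_j)=g_{j,T}(o_j)-g_{j,T}(o_j\theta_{ij}).$$

Hence $\mu_J(T\cup\{i\})=u_i-g_{j,T}(o_j\theta_{ij})$ for fixed numbers $u_i$, and these quantities are conditionally independent. It suffices to show that, for every real $u$, the function $G(z)=g_{j,T}(o_jz)-u$ satisfies $\Pr\{|G(\theta_{ij})|\le\tau\}\le1/2$, where $\tau=e^{-Bd}$.

The series

$$g_{j,T}(o_jz)=\sum_{r\ge1}\frac{(-1)^{r+1}}r(o_jz)^r\prod_{l\in T}(1-\theta_{lj}^r)\tag{12}$$

is analytic for $|z|<2$ and has modulus at most $\log4<2$ for $|z|\le3/2$. If $|u|>3$, the event is empty. Otherwise $|G|\le5$ on that disc, and

$$|G'(0)|\ge M^{-A}\sigma^d\ge b:=(\sigma/e)^d.$$

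Suppose that the probability exceeds $1/2$. By (A3), the compact set $E=\{x\in[0,1]:|G(x)|\le\tau\}$ has Lebesgue measure at least $\sigma/2$.

Let $\Gamma$ be the Green function of the disc $|z|<3/2$, and put $V(z)=\int_E\Gamma(z,x)\,dx$. The function $V$ is continuous, harmonic off $E$, and zero on the boundary circle. There are absolute constants $c_0,C_0>0$ with $V\le C_0$ everywhere and $V\ge c_0\sigma$ on $|z|\le1$. The function

$$\log\frac{|G|}5+\frac V{C_0}\log\frac5\tau$$

is subharmonic off $E$, and is nonpositive on $E$ and on the boundary circle. By the maximum principle it is nonpositive throughout the disc.

Thus $|G|\le5\tau^\beta$ on $|z|\le1$, where $\beta=c_0\sigma/C_0$. Cauchy's estimate gives $b\le5\tau^\beta$. For $B=(2/\beta)\log(e/\sigma)$ this reads $b\le5b^2$, which contradicts $b<1/5$. $\square$

**Proof of Theorem 2 (Necessary conditions).**

*(A)* Use $k+1$ observed nodes, no leaks, and weights uniform on $[1/4,3/4]$. The first network has $q=2^{k+1}-1$ hidden nodes, each joined to all observed nodes. Their odds are independent and uniform on $[\rho,2\rho]$, where $\rho=M^{-1/2}$. The second network also has a node with child set $[k]$ and prior $1/M$.

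For small $c$ we have $q\le M^{1/100}$, and every choice of odds satisfies (A1)–(A3). It suffices to show that the two random distributions of $\mathbf Y$ have laws at total variation distance $o(1)$.

The distribution of $\mathbf Y$ is determined by $(F(U))_{U\ne\emptyset}\in\mathbb R^q$. Given the weights, write this vector as $\Phi(o)$ for the first network and $\Phi(o)+v$ for the second. Here $\|v\|_\infty\le2/M$. The Jacobian of $\Phi$ differs entrywise by $\mathcal O(\rho)$ from the matrix $\Lambda=(\theta_j^U-1)_{U,j}$.

We first bound $\Lambda^{-1}$. If $\theta$ is uniform on $[1/4,3/4]$ and $g,h$ are real, then

$$\mathbb E|\theta g+h|^{-1/2}\le C\max(|g|,|h|)^{-1/2}$$

for an absolute constant $C$. By induction, a multilinear polynomial $f$ in $k+1$ such variables with a coefficient of magnitude at least $a$ satisfies $\mathbb E|f|^{-1/2}\le C^{k+1}a^{-1/2}$.

The columns of $\Lambda$ are independent. The inner product of a column with a fixed unit vector is such a polynomial, with $a=q^{-1/2}$. By Markov's inequality and a union bound, every column is at distance at least $M^{-1/10}$ from the span of the others, except with probability $q^{5/4}C^{k+1}M^{-1/20}$. This is $o(1)$ for small $c$. Fix weights with this property. The rows of $\Lambda^{-1}$ then have Euclidean norm at most $M^{1/10}$.

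Let $\Psi=\Lambda^{-1}\Phi$ and $v'=\Lambda^{-1}v$. On the box $[\rho,2\rho]^q$, the Jacobian of $\Psi$ is entrywise within $M^{-1/3}$ of the identity, and $\|v'\|_\infty\le M^{-4/5}$. Hence $\Psi-\mathrm{id}$ is a $1/2$-contraction in $\ell_\infty$, and $\Psi$ is injective with Jacobian determinant $1+o(1)$. Both $\Psi(o)$ and $\Psi(o)+v'$ therefore have density $(1+o(1))\rho^{-q}$ on their supports.

If $o$ is at distance at least $2M^{-4/5}$ from the boundary of the box, the contraction mapping theorem gives $o'$ in the box with $\Psi(o')=\Psi(o)+v'$. This condition fails with probability at most $4qM^{-4/5}/\rho=o(1)$. So the two laws are at total variation distance $o(1)$.

*(B)* Choose $\ell$ with $2^{\ell+1}\le\sqrt M<2^{\ell+2}$. Split $\{0,\dots,2^{\ell+1}-1\}$ by the parity of the binary digit sum. By Prouhet's theorem [18], the two classes have equal sums of $r$-th powers for $1\le r\le\ell$.

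Build one network without leaks from each class, with a hidden node of odds $2s/M$ for each nonzero member $s$. The networks have $2^\ell-1$ and $2^\ell$ hidden nodes. All priors lie in $[1/M,1/3]$, and the odds in each network sum to at most 1. So (A1) and (A2) hold.

In both networks, $\mathbf Y$ is obtained from $\sum_jX_j$ through the same channel. This sum has generating function $\prod_j(1+o_jz)/(1+o_j)$. The ratio of the two generating functions is $e^{H(z)}$, where the absolute values of the coefficients of $H$ sum to at most

$$h=2\sqrt M\sum_{r>\ell}(2/\sqrt M)^r=M^{-\Omega(\log M)}.$$

The two laws are thus at total variation distance at most $e^h-1$. With $N$ samples, the distance is at most $N(e^h-1)$. $\square$

### Proofs for Commonly Used Bayesian Networks

**Proof of Theorem 3 (Sample complexity for tied parameters).**

*Upper bound.* Suppose that $\Delta>0$, and let $n(T)$ be the number of common parents of $T$. By (3),

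$$|\mu(T)|=n(T)\,\Delta_{|T|}\quad\text{for }|T|\ge2.$$

Also $n(\{i\})=S$. Jensen's inequality gives $1-p+p\theta^s\ge(1-p+p\theta)^s$, and hence $\Pr\{\mathbf Y_U=0\}\ge\sigma^{|U|}$.

Note that $\Delta\le\Delta_2\le\log(1/\sigma)$ and $(2/\sigma)^{k_S}=\mathrm{poly}(S)$. By Hoeffding's inequality and a union bound, $S^C\Delta^{-2}\log M_1$ samples estimate every $\mu(T)$ with $|T|\le k_S$ to within $\Delta/3$, with probability at least $1-1/M_1$. Rounding then gives any such $n(T)$ exactly.

Fix an observed node $i$, and view the child sets of its parents as a multiset of $S$ binary strings. By inclusion–exclusion, the counts $n(U\cup\{i\})$ give the marginal of this multiset on any $k_S-1=\lfloor\log_2S\rfloor+1$ coordinates. We reconstruct the strings one coordinate at a time.

Suppose that the multiset of prefixes is known, and call all distinct prefixes unresolved. Some unresolved prefix is distinguished from the other unresolved ones by at most $\lfloor\log_2S\rfloor$ coordinates. To find it, repeatedly choose a coordinate on which the candidates disagree and keep the smaller class.

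Query the marginal on those coordinates and the next coordinate, and subtract the contributions of the resolved prefixes. This shows how many copies of the chosen prefix continue with 0 and how many with 1. Mark it resolved and repeat.

At most $SM_1$ marginal queries recover the child sets of all parents of $i$. Do this for every $i$, keeping each child set when $i$ is its smallest element. This recovers the structure in time $\mathrm{poly}(S)M_1^2N$, and also proves identifiability.

*Lower bound.* Let $k$ attain the minimum defining $\Delta$. On a block of $k$ observed nodes, consider two networks. One has a hidden node for each nonempty subset of even size, and the other has one for each subset of odd size. In both, every observed node has $2^{k-2}\le S$ parents. Add private parents to reach $S$. The structures differ, since exactly one has the whole block as a child set.

By (2), the two values of $F(U)$ agree for every proper subset $U$ of the block. They differ by $\Delta$ when $U$ is the whole block. If $\Delta=0$, the distributions coincide, so identifiability fails.

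In general, call the distributions $P$ and $P'$, labeled so that $P(0)\ge P'(0)$. Inclusion–exclusion gives

$$|P(y)-P'(y)|=P(0)-P'(0)\le\Delta P(0)\quad\text{for every }y.$$

The pattern $y$ occurs if no edge fires and exactly the right leaks fire. Since $\theta_0\le1-\sigma$, this gives $P(y)\ge\sigma^kP(0)$. Therefore

$$\mathbb{KL}(P'\|P)\le\chi^2(P'\|P)\le(2/\sigma)^k\Delta^2.$$

Form $b=\lfloor M_1/k\rfloor\ge\sqrt{M_1}$ disjoint blocks, and give leftover nodes private parents. Let one uniformly chosen block follow $P'$ and the others follow $P$. Comparing with the network in which all blocks follow $P$, the mutual information between this choice and the data is at most $N(2/\sigma)^k\Delta^2$.

By Fano's inequality, success probability $2/3$ requires this quantity to be at least $\frac23\log b-\log2$. Since $M_1\ge36$, that is at least $\frac18\log M_1$. Finally, $8(2/\sigma)^k\le S^C$. $\square$

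**Proof of Corollary 1 (Two regimes).**

*(A)* Let $o=p/(1-p)$. As in (12),

$$\Delta_k=\Big|\sum_{r\ge1}(-1)^{r+1}\frac{o^r}r(1-\theta^r)^k\Big|.$$

Since $(1-\theta^{r+1})/(1-\theta^r)\le(r+1)/r$, the ratio of the magnitudes of consecutive terms is at most $o2^{k-1}\le2So\le1/2$. Hence $\frac12o(1-\theta)^k\le\Delta_k\le o(1-\theta)^k$ for $2\le k\le k_S$. Apply Theorem 3.

*(B)* Theorem 3 applies with $\sigma=\vartheta^2$. Let $\psi(z)=\log(1+e^z)$, $x=\log(\vartheta/(1-\vartheta))$ and $w=\log(1/\vartheta)/S$. Writing the finite difference as an integral gives

$$\Delta_k=w^k\,\big|\mathbb E\,\psi^{(k)}(x-wV)\big|,$$

where $V$ is a sum of $k$ independent uniform variables on $[0,1]$. The partial fraction expansion of the logistic function gives, for $k\ge2$,

$$\psi^{(k)}(x)=(-1)^{k-1}(k-1)!\sum_{l\in\mathbb Z}\big(x-(2l+1)\pi\mathrm i\big)^{-k}.\tag{13}$$

In particular, $|\psi^{(k)}|\le(k-1)!$ on the real line. So $\Delta\le(wk_S)^{k_S}=S^{-(1+o(1))\log_2S}$, which proves the lower bound on $N^*$.

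For the upper bound, write $x+\pi\mathrm i=\rho e^{\mathrm i\phi}$. The two nearest poles contribute $2\rho^{-k}\cos k\phi$ to the sum in (13). The others contribute an amount exponentially smaller than $\rho^{-k}$.

By the Borel–Cantelli lemma, for almost every $\vartheta$ we have $|\cos k\phi|\ge k^{-2}$ for all large $k$. Outside a countable set of $\vartheta$, no $\psi^{(k)}(x)$ vanishes. Thus, for almost every $\vartheta$, there is $c>0$ such that

$$|\psi^{(k)}(x)|\ge c\,(k-1)!\,\rho^{-k}k^{-2}\quad\text{for all }k\ge2.$$

By (13) at order $k+1$, moving $x$ by at most $wk$ changes $\psi^{(k)}$ by $\mathcal O(wk\cdot k!\,\rho^{-k})$, uniformly for $k\le k_S$. This is negligible compared with the last display, because $wk_S^4\to0$. Hence $\Delta\ge(c'w)^{k_S}=S^{-(1+o(1))\log_2S}$ for some $c'>0$, and Theorem 3 gives the matching upper bound. $\square$

**Proof of Corollary 2 (Gaussian children).** Define $F(U)=\log\mathbb E\exp(-\sum_{i\in U}Y_i)$. By independence, (2) holds with $\theta_{ij}=e^{-w_{ij}}$ and $\theta_{i0}=\mathbb Ee^{-\xi_i}$.

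The variable $\exp(-\sum_{i\in U}Y_i)$ has mean at least $c^{|U|}$ and second moment at most $C^{|U|}$, for constants $c,C>0$ depending on $\sigma$. A median of $\mathcal O(\log^2M)$ sample means, each of polynomial size, therefore gives the simultaneous estimates of Lemma 1.

The recovery of large nodes uses the data only through these estimates. The factors $\theta_{i0}$ enter only through $\nu_0$, whose masses play no role in the proof. The argument for Theorem 1 therefore applies unchanged. $\square$
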